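\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\A}{\mb A}\newcommand{\B}{\mb B}\newcommand{\Cm}{\mb C}
\newcommand{\Gm}{\mb G}\newcommand{\I}{\mb I}\newcommand{\Lm}{\mb L}
\newcommand{\Pm}{\mb P}\newcommand{\Q}{\mb Q}\newcommand{\Tm}{\mb T}
\newcommand{\V}{\mb V}\newcommand{\W}{\mb W}\newcommand{\Y}{\mb Y}
\newcommand{\x}{\mb x}\newcommand{\y}{\mb y}\newcommand{\z}{\mb z}
\newcommand{\e}{\mb e}\newcommand{\g}{\mb g}\newcommand{\q}{\mb q}
\newcommand{\uu}{\mb u}\newcommand{\vv}{\mb v}\newcommand{\w}{\mb w}
\newcommand{\bPhi}{\bm\Phi}\newcommand{\bPsi}{\bm\Psi}
\newcommand{\bxi}{\bm\xi}
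\newcommand{\R}{\mathbb R}\newcommand{\tr}{^{\mathsf T}}
\newcommand{\HH}{\mathcal H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{\bf Minimal Order of Observer Gain Generators for Triangular\\ Linear Time Varying Systems with Exponential Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear time varying system with an exponential dichotomy can be brought to upper triangular form with its $d$ unstable modes in the leading block. If it is detectable, a Riccati equation with $d(d+1)/2$ states provides an observer gain. This paper determines how many states are needed when the triangular coefficients become known only at run time. The gain generators considered are deterministic and their state depends continuously on the coefficients. They may use a clock, jumps at prescribed times, and bounds on the system's constants. The worst-case minimal order is shown to be exactly $\lfloor (d+1)^2/4\rfloor-1$. A generator with a rank-one gain attains this order. For every generator of lower order, a smooth detectable system is constructed whose estimation error has a positive Lyapunov exponent.
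\end{abstract}

\section{Introduction}

Detectability guarantees that a stabilizing observer gain exists. If the coefficients of a time varying system become known only at run time, this gain also has to be computed at run time. The standard tool is the filter Riccati equation~\cite{KB}. It adds $n(n+1)/2$ states to the $n$ states of the estimate, and so dominates the memory of the observer.

An exponential dichotomy reduces this cost. Tranninger, Seeber, Steinberger and Horn~\cite{TSSH} transform such a system to upper triangular form and prove that it is detectable exactly if its unstable block is uniformly completely observable. Only this block, of order $d$, has to be corrected. In~\cite[Theorem 4.3]{TSSHP}, the gain is accordingly obtained from a Riccati equation with $d(d+1)/2$ states. The same idea underlies assimilation in the unstable subspace~\cite{TP}. The design in~\cite{FZ} avoids the Riccati equation, but, as noted in~\cite{TSSHP}, it needs at least as many outputs as there are non-negative Lyapunov exponents. This raises the question of how far the order can be reduced under the detectability condition of~\cite{TSSH}.

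Memory lower bounds are available for related problems. Dimension arguments for continuous or smooth encodings are classical~\cite{Abelson,DHM}. In~\cite{JA}, invariance of domain gives the dimension of a continuous state that reproduces ridge regression exactly. In~\cite{SSV}, a subquadratic number of bits is shown to slow down streaming linear regression. These results do not give the order needed for stabilization. An observer need not reproduce any particular estimate, and it may converge at any exponential rate.

The main result is that the minimal order of a gain generator for the triangular systems of~\cite{TSSH} is
\begin{equation}\label{eq:Nd}
N_d=\left\lfloor \frac{(d+1)^2}{4}\right\rfloor-1 .
\end{equation}
For $d=1,\dots,6$, this is $0,1,3,5,8,11$, compared to $1,3,6,10,15,21$ for the Riccati equation. Asymptotically, half of the Riccati states can be saved, and no more. The result is a worst case over the system's constants, which the generator is allowed to know. It concerns deterministic generators whose state depends continuously on the coefficients and may jump at prescribed times. Two consequences are derived. For smooth nonlinear observers with a uniform error bound, the minimal total order lies between $N_d$ and $N_d+d$. For systems in general coordinates with known initial unstable subspace, the minimal generator order is $nd-O(d^2)$.

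Section~\ref{sec:problem} introduces gain generators, and Section~\ref{sec:classes} the system classes. Section~\ref{sec:main} states the main result, develops the tools for both bounds, and gives the proof. Section~\ref{sec:conclusion} discusses the scope of the result and open questions.

\emph{Notation:} Matrices and vectors are boldface, $\I$ is an identity matrix, and $\e_q$ is the $q$-th standard basis vector. The symbol $\|\cdot\|$ denotes the Euclidean or the induced norm. A pair $(\uu,\vv)$ is read as a stacked column vector. Blocks of size zero are allowed and are simply absent.

\section{Problem Statement}\label{sec:problem}

Consider, for $t\ge0$, the system
\begin{equation}\label{eq:sys}
\dot\x=\A(t)\x,\qquad \y=\Cm(t)\x,\qquad \x\in\R^n,\ \y\in\R^p,
\end{equation}
with continuous bounded coefficients and state transition matrix $\bPhi$. The observer
\begin{equation}\label{eq:obs}
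\dot{\hat\x}=\A(t)\hat\x+\Lm(t)\,[\y-\Cm(t)\hat\x]
\end{equation}
has the error $\tilde\x=\x-\hat\x$, which obeys
\begin{equation}\label{eq:err}
\dot{\tilde\x}=[\A(t)-\Lm(t)\Cm(t)]\,\tilde\x .
\end{equation}
Let $\bPhi_e$ be the transition matrix of~\eqref{eq:err}. The error system is uniformly exponentially stable if $\|\bPhi_e(t,s)\|\le K_e e^{-\alpha_e(t-s)}$ for some $K_e,\alpha_e>0$ and all $t\ge s\ge0$. System~\eqref{eq:sys} is called detectable if some bounded gain achieves this.

The gain is to be produced by a dynamical system that sees only the current coefficients.

\begin{definition}[gain generator]\label{def:gen}
A gain generator of order $N$ is a system
\begin{equation}\label{eq:gen}
\dot\bxi=\mb f(t,\bxi,\A(t),\Cm(t)),\qquad \Lm(t)=\bm\ell(t,\bxi,\A(t),\Cm(t))
\end{equation}
on a smooth manifold $\Xi$ of dimension $N$, with a fixed initial state. At prescribed times $t_i$ without a finite accumulation point, the state may jump according to $\bxi(t_i)=\bm\phi_i(\bxi(t_i^-))$ with continuous maps $\bm\phi_i$. Between these times, $\mb f$ and $\bm\ell$ are continuous up to the end points, and $\mb f$ is locally Lipschitz in $\bxi$. Solutions are assumed to exist for all future times and all continuous coefficients.
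\end{definition}

The Riccati equation is an example, with $\Xi$ the set of positive definite matrices. A memoryless gain has order zero. In every generator, the state at the end of a time interval depends continuously on the coefficients on that interval. Some such regularity is needed for counting states, because a single real number could otherwise carry the digits of many.

A generator is said to \emph{stabilize} a class of systems if, for each member, the gain is bounded and~\eqref{eq:err} is uniformly exponentially stable. The goal is to find the smallest order for which this is possible for the classes introduced next.

\section{Exponential Dichotomy and Detectability}\label{sec:classes}

\subsection{System Classes}

\begin{definition}[exponential dichotomy, \cite{Coppel}]
System~\eqref{eq:sys} has an exponential dichotomy with projection $\Pm$ and constants $K\ge1$, $\alpha>0$ if
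\begin{align*}
\|\bPhi(t,0)\Pm\bPhi(0,s)\|&\le Ke^{-\alpha(t-s)} &&\text{for } t\ge s\ge0,\\
\|\bPhi(t,0)(\I-\Pm)\bPhi(0,s)\|&\le Ke^{-\alpha(s-t)} &&\text{for } s\ge t\ge0.
\end{align*}
It is called anti-stable if this holds with $\Pm=\mb 0$.
\end{definition}

Fix $1\le d\le n$ and $p\ge1$, and let $\mathcal U_0=\R^d\times\{\mb 0\}\subset\R^n$.

\begin{definition}[system classes]
For a tuple $\chi=(a,K,\alpha,\sigma,\beta)$ of positive constants, $\mathcal D(\chi)$ is the class of systems~\eqref{eq:sys} with the following properties.
\begin{enumerate}
\item[a)] $\|\A(t)\|\le a$ and $\|\Cm(t)\|\le a$ for all $t$.
\item[b)] There is an exponential dichotomy with constants $K,\alpha$ and $\ker\Pm=\mathcal U_0$.
\item[c)] For all $t\ge0$ and all $\x$ in the unstable subspace $\bPhi(t,0)\,\mathcal U_0$,
\begin{equation}\label{eq:uco}
\int_t^{t+\sigma}\|\Cm(s)\bPhi(s,t)\x\|^2\,\mathrm ds\ge\beta\|\x\|^2 .
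\end{equation}
\end{enumerate}
The subclass in which $\A(t)$ is upper triangular for all $t$ is denoted by $\mathcal T(\chi)$.
\end{definition}

\subsection{Triangular Form}

An upper triangular system with properties a) and b) is partitioned as
\begin{equation}\label{eq:tri}
\A=\begin{bmatrix}\B_{11}&\B_{12}\\ \mb 0&\B_{22}\end{bmatrix},\qquad \Cm=\begin{bmatrix}\Cm_1&\Cm_2\end{bmatrix},\qquad \B_{11}(t)\in\R^{d\times d}.
\end{equation}
Its unstable subspace equals $\mathcal U_0$ at all times. Hence the last $n-d$ rows of $\bPhi(t,s)$ and of $\bPhi(t,0)\Pm\bPhi(0,s)$ agree, and $\B_{22}$ is uniformly exponentially stable. Property c) is uniform complete observability of $(\B_{11},\Cm_1)$. By~\cite[Theorem 6]{TSSH}, it holds for some $\sigma,\beta$ if and only if the system is detectable.

The continuous QR decomposition takes every bounded system with an exponential dichotomy to the form~\eqref{eq:tri}, see~\cite{TSSH}. The classes $\mathcal T(\chi)$ therefore contain a triangular form of every detectable system with an exponential dichotomy and $d$ unstable modes.

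\section{Minimal Order of Gain Generators}\label{sec:main}

\subsection{Necessary and Sufficient Order}

\begin{theorem}[minimal order for triangular systems]\label{thm:main}
Let $1\le d\le n$ and $p\ge1$, and let $N_d$ be given by~\eqref{eq:Nd}.
\begin{enumerate}
\item[i)] For every $\chi$, there is a gain generator on $\R^{N_d}$ that stabilizes $\mathcal T(\chi)$. Its gain has rank at most one. The gain bound and the stability constants depend only on $\chi$ and $d$.
\item[ii)] There is a tuple $\chi$, depending only on $d$, with the following property. For every gain generator of order less than $N_d$, some system in $\mathcal T(\chi)$ with smooth coefficients satisfies
\begin{equation}\label{eq:diverge}
\limsup_{t\to\infty}\frac1t\ln\|\bPhi_e(t,0)\|>0 .
\end{equation}
\end{enumerate}
\end{theorem}

The number $N_d$ has a geometric meaning. Pairs of nested subspaces of $\R^d$ with dimensions $r-1$ and $r$ form a manifold of dimension $r(d-r+1)-1$. The maximum over $r$ is $N_d$, attained at $r=\lceil d/2\rceil$. The generator in i) confines the error to smaller and smaller subspaces, and stores only the current subspace and the next one. The proof of ii) shows that both of them have to be stored.

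The tools for the two parts are established in the following.

\subsection{A Generator with Rank-One Gain}\label{sec:upper}

In this subsection, $\B=\B_{11}$, and $\bPhi_1$ is its transition matrix. Set $\mu=e^{a\sigma}$ and, for $\gamma>0$,
\[
R=\mu+\gamma\sigma a^2\mu^3,\qquad \varepsilon=\mu\, e^{-\gamma\beta/\mu^2}.
\]
The first lemma shows that one error direction can be made exponentially small in $\gamma$, while the others grow at most linearly in $\gamma$.

\begin{lemma}[injection along one solution]\label{lem:one}
Consider a system in $\mathcal T(\chi)$. Let $\mb s(t)=\bPhi_1(t,t_0)\mb s_0$ with $\|\mb s_0\|=1$, and let $\q=\mb s/\|\mb s\|$. The transition matrix $\bPsi$ of $\B-\gamma\q\q\tr\Cm_1\tr\Cm_1$ from $t_0$ to $t_0+\sigma$ satisfies $\|\bPsi\|\le R$ and $\|\bPsi\mb s_0\|\le\varepsilon$.
\end{lemma}

\begin{proof}
On the interval, $\mu^{-1}\le\|\mb s\|\le\mu$. The solution with initial value $\x_0$ is $\bPhi_1(t,t_0)\x_0+\vartheta(t)\mb s(t)$, where $\vartheta(t_0)=0$ and
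\[
\dot\vartheta=-\gamma\|\Cm_1\q\|^2\vartheta-\gamma\,\frac{\q\tr\Cm_1\tr\Cm_1\bPhi_1(t,t_0)\x_0}{\|\mb s\|}.
\]
Thus $|\vartheta|\le\gamma\sigma a^2\mu^2\|\x_0\|$, which gives the first bound. For $\x_0=\mb s_0$, the solution is $\exp(-\gamma\int_{t_0}^t\|\Cm_1\q\|^2)\,\mb s(t)$. By~\eqref{eq:uco}, the integral over the whole interval is at least $\beta/\mu^2$.
\end{proof}

The directions are now treated one after another, an idea familiar from the Schur method for pole assignment~\cite{Varga}. Time is divided into stages of length $\sigma$, numbered $i=1,\dots,d$ periodically. In stage $i$, the generator stores the entries marked by $*$ in
\begin{equation}\label{eq:W}
\W=\begin{bmatrix}\w&\V\end{bmatrix},\qquad
\w=\begin{bmatrix}*_{i-1}\\1\\ \mb 0_{d-i}\end{bmatrix},\qquad
\V=\begin{bmatrix}*_{i\times(d-i)}\\ \I_{d-i}\end{bmatrix}.
\end{equation}
With $\B_{>i}$ the trailing $(d-i)\times(d-i)$ block of $\B$, the gain and the dynamics are
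\begin{equation}\label{eq:design}
\Lm_1=\gamma\frac{\w\w\tr}{\|\w\|^2}\Cm_1\tr,\qquad
\dot\w=(\B-b_{ii}\I)\w,\qquad
\dot\V=(\B-\Lm_1\Cm_1)\V-\V\B_{>i}.
\end{equation}
Stage $1$ starts with $\W=\I_d$. For $i<d$, stage $i+1$ starts with $\W$ equal to the final value of $\V$ in stage $i$. This matrix has the form~\eqref{eq:W} for the index $i+1$.

The fixed entries in~\eqref{eq:W} are preserved by~\eqref{eq:design}, because $\B$ is upper triangular and the last $d-i$ rows of $\Lm_1$ vanish. Since $\|\w\|\ge1$, the right-hand sides are smooth. Solutions exist globally, as the equation for $\w$ is linear and the one for $\V$ is linear given $\w$. To define the generator for arbitrary coefficients, entries of $\B$ below the diagonal are ignored.

Stage $i$ uses $i(d-i+1)-1\le N_d$ numbers. Holding the unused coordinates at zero gives a generator on $\R^{N_d}$, whose jumps only copy or erase coordinates.

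\begin{proposition}[contraction over one period]\label{prop:upper}
There is a $\gamma$, depending only on $\chi$ and $d$, such that for every system in $\mathcal T(\chi)$ the transition matrix of $\B-\Lm_1\Cm_1$ over stages $1,\dots,d$ has norm at most $1/2$.
\end{proposition}

\begin{proof}
Let $\W_i=[\w_i\ \V_i]$ be the value of $\W$ at the start of stage $i$. Let $\bPsi_i$ and $\bPhi_{>i}$ be the transition matrices of $\B-\Lm_1\Cm_1$ and $\B_{>i}$ over that stage. The vector $\w$ is a scalar multiple of a solution for $\B$. Lemma~\ref{lem:one} therefore gives $\|\bPsi_i\|\le R$ and $\|\bPsi_i\w_i\|\le\varepsilon\|\W_i\|$.

For $i<d$, the equation for $\V$ gives $\bPsi_i\V_i=\W_{i+1}\bPhi_{>i}$. Since $\|\bPhi_{>i}^{\pm1}\|\le\mu$, it follows that $\|\W_i\|\le(R\mu)^{i-1}$. Moreover,
\[
\bPsi_i\W_i=\begin{bmatrix}\bPsi_i\w_i& \W_{i+1}\bPhi_{>i}\end{bmatrix},
\]
where the second block is absent for $i=d$. The numbers $c_i=\|\bPsi_d\cdots\bPsi_i\W_i\|$, with $c_{d+1}=0$, thus satisfy
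\[
c_i\le\varepsilon R^{d-i}(R\mu)^{i-1}+\mu\, c_{i+1}.
\]
As $\W_1=\I$, one obtains $\|\bPsi_d\cdots\bPsi_1\|=c_1\le d\,\varepsilon\,(R\mu^2)^{d-1}$. This tends to zero as $\gamma\to\infty$.
\end{proof}

\subsection{Histories with the Same Generator State}

A generator of low order must reach the same state for substantially different coefficients. The next lemma makes this precise. Part a) is a known consequence of Lebesgue's covering theorem~\cite{HW}. Part b) is the refinement needed for the exact order. Both follow from the degree argument behind the Poincar\'e--Miranda theorem.

\begin{lemma}[fibers over a box]\label{lem:top}
Let $\mathcal Q\subset\R^s$ be a product of $s$ nondegenerate compact intervals, with lower and upper faces $\mathcal Q_i^-$ and $\mathcal Q_i^+$. Let $f:\mathcal Q\to\Xi$ be continuous, where $\dim\Xi<s$. Say that a fiber of $f$ \emph{crosses} coordinate $i$ if it meets both $\mathcal Q_i^-$ and $\mathcal Q_i^+$.
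\begin{enumerate}
\item[a)] Some fiber crosses some coordinate.
\item[b)] Let $\{2,\dots,s\}=I\cup J$. Then some fiber has both of the following properties: it meets $\mathcal Q_1^-$ or crosses a coordinate in $I$, and it meets $\mathcal Q_1^+$ or crosses a coordinate in $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Center the box at the origin. Let $F:\Xi\to\R^s$ be continuous with $\pm F_i\circ f\ge0$ on $\mathcal Q_i^\pm$ for all $i$. Then $F\circ f$ has a zero on $\partial\mathcal Q$. Otherwise, the linear homotopy to the identity has no boundary zero, so $F\circ f$ has degree one and every sufficiently close map has a zero. However, $F$ can be approximated on $f(\mathcal Q)$ by a smooth map. Its image has measure zero because $\dim\Xi<s$, so an arbitrarily small translate omits the origin. This is a contradiction.

For a), choose a metric on $\Xi$ and take $F_i=\dist(\cdot,f(\mathcal Q_i^-))-\dist(\cdot,f(\mathcal Q_i^+))$. The fiber through a zero on $\mathcal Q_i^\pm$ crosses coordinate $i$.

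For b), let $\mathcal A$ and $\mathcal B$ be the sets of values whose fibers have the first and the second property, respectively. They are nonempty and compact. Replace $F_1$ by $\dist(\cdot,\mathcal A)-\dist(\cdot,\mathcal B)$, which keeps the sign conditions. The image of a boundary zero lies in $\mathcal A\cup\mathcal B$, whichever face the zero is on. Since $F_1$ vanishes there, it lies in $\mathcal A\cap\mathcal B$.
\end{proof}

The lower bound is proved for a wider class of observers than~\eqref{eq:obs}. Let $\bxi$ evolve as in Definition~\ref{def:gen}, and let
\begin{equation}\label{eq:lin}
\dot\z=\mb F(t,\bxi,\A,\Cm)\,\z+\mb H(t,\bxi,\A,\Cm)\,\y,\qquad \hat\x=\mb J(t,\bxi)\,\z ,
\end{equation}
with $\mb F$ and $\mb H$ as regular as $\bm\ell$. The dimension of $\z$ is arbitrary and is not counted in $N$. At the prescribed times, $\z$ may be multiplied by a matrix depending on $t$ and $\bxi$. Observer~\eqref{eq:obs} is the case $\z=\hat\x$.

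Fix an initial time $t_0$, a state $\bxi(t_0)$, and $\z(t_0)=\mb 0$. A \emph{history} is a choice of coefficients on an interval $[t_0,t]$. A \emph{family} is a finite set of histories on the same interval that lead to the same state $\bxi(t)$.

\begin{definition}[hidden vectors]
A family $\HH$ hides a vector $\bar\x$ at cost $\rho$ if there are solutions $(\x_\omega,\z_\omega)$ of~\eqref{eq:sys} and~\eqref{eq:lin}, one for each history $\omega\in\HH$, with $\z_\omega(t_0)=\mb 0$ and
\[
\sum_\omega\|\x_\omega(t_0)\|\le\rho,\qquad \sum_\omega\x_\omega(t)=\bar\x,\qquad \sum_\omega\z_\omega(t)=\mb 0 .
\]
\end{definition}

If the same piece $\mathsf P$ of coefficients is appended to all histories in $\HH$, the result is again a family. It is denoted by $\HH\mathsf P$.

\begin{lemma}[rules for hidden vectors]\label{lem:rules}\leavevmode
\begin{enumerate}
\item[a)] A finite union of families with the same final time and state is a family. If they hide vectors $\bar\x_j$ at costs $\rho_j$, the union hides $\sum_j\lambda_j\bar\x_j$ at cost $\sum_j|\lambda_j|\rho_j$.
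\item[b)] Let $\HH$ hide $\bar\x$, and let the solution starting from $\bar\x$ have zero output during $\mathsf P$. Then $\HH\mathsf P$ hides the final value of this solution at the same cost.
\item[c)] If $\HH$ hides a unit vector at cost $\rho$, then $\|\x(t)-\hat\x(t)\|\ge\rho^{-1}\|\x(t_0)\|$ for some history in $\HH$ and some $\x(t_0)\ne\mb 0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) is linearity. In b), all histories share the trajectory $\bxi$ during $\mathsf P$. Hence all pairs $(\x_\omega,\z_\omega)$ solve the same linear system there, and so does their sum. The sum starts at $(\bar\x,\mb 0)$ and has zero output, so its second component remains zero. In c), the matrix $\mb J(t,\bxi(t))$ is common to all histories. The final errors therefore add up to the unit vector, and the triangle inequality gives the claim.
\end{proof}

\subsection{Observable Systems with Hidden Vectors}

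The aim is to measure the entire state along every history while a subspace stays hidden. Let $m\ge0$, $r\ge1$ and $\nu=m+r$. The systems constructed here have a scalar output $y$ and the state $\x=(\uu,\vv)\in\R^m\times\R^r$. Throughout this subsection,
\begin{equation}\label{eq:small}
N<M:=mr+r-1,\qquad \delta=\frac1{28\nu^3}.
\end{equation}
Constants implied by $O(\cdot)$ depend only on $\nu$. In particular, they do not depend on the observer.

Fix a smooth function $\varphi\ge0$ with compact support in $(0,1)$ and integral one. Three kinds of \emph{elementary pieces} of unit length are used. Derivatives and outputs that are not specified are zero.
\begin{itemize}
\item The shear $\mathsf S(\Gm)$, for $\Gm\in\R^{m\times r}$, has $\dot\uu=\varphi\,\Gm\vv$. It maps $\uu$ to $\uu+\Gm\vv$.
\item The tilt $\mathsf T(\g)$, for $\g\in\R^r$ with $g_1=0$, has $\dot v_1=\varphi\,\g\tr\vv$. It maps $\vv$ to $\Tm_\g\vv$, where $\Tm_\g=\I+\e_1\g\tr$.
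\item The measurement $\mathsf M(\mb c\tr\x)$ has $y=\varphi\,\mb c\tr\x$ and leaves the state unchanged.
\end{itemize}
All of them are upper triangular. Note that $\Tm_\g\e_q=\e_q+g_q\e_1$ and $\Tm_\g\Tm_{\g'}=\Tm_{\g+\g'}$. Sequences of pieces are read from left to right.

A family is said to hide the \emph{graph} of $\Y\in\R^{m\times r}$ at cost $\rho$ if it hides every vector $(\Y\vv,\vv)$ at cost $\rho\|\vv\|$. The sequence
\[
\mathsf R(\Y)=\mathsf S(-\Y)\,\mathsf M(u_1)\cdots\mathsf M(u_m)
\]
maps $(\Y\vv,\vv)$ to $(\mb 0,\vv)$ with zero output. It thus turns a hidden graph of $\Y$ into a hidden graph of $\mb 0$ at the same cost. Since $\int\varphi^2\ge1$, any solution entering $\mathsf R(\Y)$ at $(\uu,\vv)$ satisfies
\begin{equation}\label{eq:reset}
\|\uu-\Y\vv\|\le\|y\|_{L^2}.
\end{equation}

The following lemma is the core of the lower bound. It measures $v_1$, up to a small error, without losing the hidden graph.

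\begin{lemma}[one round]\label{lem:round}
Assume~\eqref{eq:small}, and let $\HH$ hide the graph of $\mb 0$ at cost $\rho$. There are finitely many sequences of elementary pieces, of common length $O(1)$ and with parameters $O(1)$, with the following properties.
\begin{enumerate}
\item[a)] Appending each sequence to each history of $\HH$ gives a family that hides the graph of $\mb 0$ at cost $O(\rho)$.
\item[b)] Each sequence acts on $\vv$ as $\Tm_\g$ for some $\g$ with $\|\g\|\le2\nu\delta$.
\item[c)] For each sequence and each initial state $(\uu^0,\vv^0)$, the $L^2$ norm $E$ of the output over the sequence satisfies
\begin{equation}\label{eq:round}
\|\uu^0\|\le E,\qquad |v_1^0|\le8E+3\nu\delta\|\vv^0\| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
All sequences start with $\mathsf R(\mb 0)$. This leaves the state unchanged and gives $\|\uu^0\|\le E$. Put $\HH_0=\HH\mathsf R(\mb 0)$. Let $\mathcal Q$ be the box of all $(\g,\Gm)$ with $g_1=0$, $|g_q|\le\delta$ for $q\ge2$, and all entries of $\Gm$ in $[-1,1]$. Its dimension is $M$. Each sequence below contains at most two tilts, both from this box, which gives b).

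\emph{Step 1: a measurement of variable strength.} For $(\theta,\g,\Gm)\in[0,1]\times\mathcal Q$, consider
\[
\mathsf P=\mathsf M(\theta v_1)\,\mathsf T(\g)\,\mathsf S(\Gm).
\]
By Lemma~\ref{lem:rules}\,b), the family $\HH_0\mathsf P$ hides the vectors
\begin{equation}\label{eq:vectors}
(\Gm\Tm_\g\e_q,\ \Tm_\g\e_q),\qquad q=2,\dots,r,
\end{equation}
at cost $\rho$. If $\theta=0$, the same holds for $q=1$.

Apply Lemma~\ref{lem:top}\,b) to the map from $(\theta,\g,\Gm)$ to the generator state after $\HH_0\mathsf P$. Here $I$ and $J$ index the free entries of $\g$ and the entries of $\Gm$. This yields at most four parameter points with the same final state, such that
\begin{itemize}
\item[(A)] one of them has $\theta=0$, or two of them have $g_q=\delta$ and $g_q=-\delta$ for some $q$;
\item[(B)] one of them has $\theta=1$, or two of them have matrices $\Gm$ at distance at least $2$.
\end{itemize}
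Let $\HH_1$ be the union of the corresponding families. By (A), it hides a vector $(\bm\eta,\e_1)$ with $\bm\eta=O(1)$ at cost $O(\rho)$. In the first case this is~\eqref{eq:vectors} with $q=1$. In the second, it is the difference of the two $q$-th vectors divided by $2\delta$.

For each selected point, define
\begin{equation}\label{eq:Y}
\Y=\Gm-(\Gm\e_1-\bm\eta)\,\e_1\tr\Tm_\g^{-1}.
\end{equation}
Then $\Y=O(1)$, $\Y\e_1=\bm\eta$, and $\Y\Tm_\g\e_q=\Gm\Tm_\g\e_q$ for $q\ge2$. Hence $\HH_1$ hides the graph of each of these matrices at cost $O(\rho)$. If two of them have distance at least $1$, continue with Step 3.

Otherwise, (B) and the triangle inequality provide a selected point, marked by a star, with $\theta^*=1$ or $\|\Gm^*-\Y^*\|\ge1/2$. In the latter case $\|\Gm^*\e_1-\bm\eta\|\ge1/4$, because $\|\Tm_{\g^*}^{-1}\|\le2$. Define
\[
\HH_2=\HH_1\mathsf R(\Y^*),\qquad \HH^*=\HH_0\mathsf P^*\mathsf R(\Y^*)\subset\HH_2 .
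\]
The family $\HH_2$ hides the graph of $\mb 0$ at cost $O(\rho)$. The starred vectors~\eqref{eq:vectors} lie in the graph of $\Y^*$, so $\HH^*$ alone hides $(\mb 0,\Tm_{\g^*}\e_q)$ for $q\ge2$ at cost $\rho$. Moreover, along the histories in $\HH^*$,
\begin{equation}\label{eq:seen}
|v_1^0|\le8E .
\end{equation}
For $\theta^*=1$ this is immediate. Otherwise, \eqref{eq:reset} and~\eqref{eq:Y} give $\|\uu^0+(\Gm^*\e_1-\bm\eta)v_1^0\|\le E$, and~\eqref{eq:seen} follows from $\|\uu^0\|\le E$.

\emph{Step 2: a second pair with the same state.} The families $\HH_2$ and $\HH^*$ have the same final state. Apply Lemma~\ref{lem:top}\,a) to the state reached from it by $\mathsf T(\g)\mathsf S(\Gm)$, with $(\g,\Gm)\in\mathcal Q$. Since $N<M$, two such sequences $\mathsf P^\pm$ with parameters on opposite faces lead to the same state.

If these faces belong to an entry of $\Gm$, take $\HH_2\mathsf P^+\cup\HH_2\mathsf P^-$. This family hides the graphs of $\Gm^+$ and $\Gm^-$, which have distance at least $2$. Continue with Step 3.

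If they belong to an entry $g_j$, take $\HH^*\mathsf P^+\cup\HH^*\mathsf P^-$. This family hides vectors of size $O(1)$ with $\vv$-components $\e_q+(g_q^*+g_q^\pm)\e_1$ for $q\ge2$. For $q=j$, their difference has the $\vv$-component $2\delta\e_1$. Linear combinations thus give a hidden graph of some $\Y=O(1)$ at cost $O(\rho)$. Appending $\mathsf R(\Y)$ gives a). All retained histories extend histories in $\HH^*$, so~\eqref{eq:seen} gives c). This completes the round in this case.

\emph{Step 3: two hidden graphs.} In the remaining cases, a family hides the graphs of two matrices $\Y_\pm=O(1)$ with $\|\Y_+-\Y_-\|\ge1$ at cost $O(\rho)$. By subtraction, it hides $(\mb h,\mb 0)$ for some unit vector $\mb h$ at cost $O(\rho)$.

Along each history, the current state has the form $(\uu^0+\Gm'\vv^0,\Tm_{\g'}\vv^0)$ with $\Gm'=O(1)$ and $\|\g'\|\le2\nu\delta$. Choose $\lambda\ge1$ with $\lambda=O(1)$ such that $\|\Gm'-\Y_+\Tm_{\g'}\|\le\lambda\delta$ for all histories. The graph of $\Y=\Y_++\lambda\mb h\e_1\tr$ is hidden at cost $O(\rho)$, and appending $\mathsf R(\Y)$ gives a). By~\eqref{eq:reset},
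\[
\big\|\uu^0+(\Gm'-\Y_+\Tm_{\g'})\vv^0-\lambda\mb h\,\big(v_1^0+(\g')\tr\vv^0\big)\big\|\le E .
\]
Therefore $|v_1^0|\le2E+(\delta+2\nu\delta)\|\vv^0\|$, which gives c).
\end{proof}

Several rounds measure the whole state. A subsequent expansion outweighs the increase in cost.

\begin{proposition}[observable cycles with growing error]\label{prop:lower}
Let $\kappa\in\{1/2,2\}$. There are numbers $T>0$ and $\Lambda\ge2$ and a set of coefficient pairs on $[0,T]$, called cycles, all depending only on $m$, $r$ and $\kappa$, with the following properties.
\begin{enumerate}
\item[a)] The cycles are smooth, upper triangular, uniformly bounded, and zero near both end points. Their transition matrices have the form $\left[\begin{smallmatrix}\kappa\I&*\\ \mb 0&\Lambda\Tm_\g\end{smallmatrix}\right]$.
\item[b)] On every cycle, every solution satisfies $\|\x(0)\|\le33\nu\|y\|_{L^2}$.
\item[c)] For every observer~\eqref{eq:lin} with $N<mr+r-1$, every $t_0$ and $\bxi(t_0)$, and every $k\ge1$, there are $k$ consecutive cycles and an $\x(t_0)\ne\mb 0$ such that $\z(t_0)=\mb 0$ leads to
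\[
\|\x(t_0+kT)-\hat\x(t_0+kT)\|\ge2^k\|\x(t_0)\| .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Start from a family that hides the graph of $\mb 0$ at cost $\rho$. Apply one round of Lemma~\ref{lem:round}. Then, for $q=2,\dots,r$, apply $\mathsf T(\e_q)$, one round, and $\mathsf T(-\e_q)$. Tilts map the graph of $\mb 0$ onto itself, so it is finally hidden at cost $K_1\rho$, with $K_1\ge1$ depending only on $\nu$. Pad with zero pieces to a length $T-1$ that depends only on $\nu$.

Let $(\uu,\vv)$ be the state at the beginning of any of the appended sequences, and let $E$ be the $L^2$ norm of the output over it. The first round gives $\|\uu\|\le E$ and $|v_1|\le8E+3\nu\delta\|\vv\|$. Round $q\ge2$ starts with the $\vv$-component $\Tm_{\e_q+\g}\vv$, where $\|\g\|\le2\nu^2\delta\le1$. This vector has norm at most $3\|\vv\|$ and first entry $v_1+v_q+\g\tr\vv$. By~\eqref{eq:round},
\[
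|v_1+v_q|\le8E+11\nu^2\delta\|\vv\| .
\]
Every entry of $\vv$ is thus at most $16E+14\nu^2\delta\|\vv\|$ in modulus. Summing and using~\eqref{eq:small} gives $\|\vv\|\le16\nu E+\|\vv\|/2$. Hence $\|(\uu,\vv)\|\le33\nu E$.

Set $\Lambda=2K_1$ and append the expansion
\[
\dot\uu=\varphi\ln(\kappa)\,\uu,\qquad \dot\vv=\varphi\ln(\Lambda)\,\vv,\qquad y=0 .
\]
The graph of $\mb 0$ is then hidden at cost $\rho/2$.

Define the cycles as all sequences of $T-1$ elementary pieces followed by this expansion that satisfy b) and whose parameters obey the $O(1)$ bound of the construction. This set does not depend on the observer, and it satisfies a). The history of length zero hides the graph of $\mb 0$ at cost $1$. After $k$ repetitions of the construction, the cost is $2^{-k}$, and Lemma~\ref{lem:rules}\,c) gives c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For i), use the generator of Section~\ref{sec:upper} with $\Lm=[\Lm_1\tr\ \mb 0]\tr$ and $\gamma$ from Proposition~\ref{prop:upper}. The gain has rank at most one and norm at most $\gamma a$. The error system is
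\[
\dot{\tilde\x}_1=(\B_{11}-\Lm_1\Cm_1)\tilde\x_1+(\B_{12}-\Lm_1\Cm_2)\tilde\x_2,\qquad
\dot{\tilde\x}_2=\B_{22}\tilde\x_2 .
\]
The first diagonal block is bounded and contracts by a factor $1/2$ in every period. Both diagonal blocks are thus uniformly exponentially stable, and the coupling is bounded. Variation of constants gives uniform exponential stability, with constants depending only on $\chi$ and $d$.

For ii), there is nothing to prove if $d=1$. Otherwise, take $r=\lceil d/2\rceil$, $m=d-r$ and $\kappa=2$, so that $mr+r-1=N_d$. Use any infinite concatenation of cycles as $(\B_{11},\Cm_1)$, adding zero output rows if $p>1$. Put $\B_{12}=\mb 0$, $\B_{22}=-\I$ and $\Cm_2=\mb 0$.

All these systems belong to one class $\mathcal T(\chi)$. Indeed, the inverse transition matrices of the cycles are uniformly bounded and upper triangular, with diagonal entries in $(0,1/2]$. A common similarity $\diag(1,\tau,\dots,\tau^{d-1})$ with small $\tau>0$ makes all their norms at most $2/3$. Hence $\B_{11}$ is anti-stable with uniform constants, and there is a dichotomy with $\Pm=\diag(\mb 0,\I)$. Every interval of length $2T$ contains a full cycle. Proposition~\ref{prop:lower}\,b) and the bound on the coefficients therefore give~\eqref{eq:uco} with $\sigma=2T$ and a uniform $\beta>0$.

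Now let a generator of order less than $N_d$ be given. On solutions with $\x_2=\mb 0$, observer~\eqref{eq:obs} is an observer~\eqref{eq:lin} for $\x_1$, with $\z=\hat\x$ and $\mb J=[\I\ \mb 0]$. Suppose that $k_0$ cycles have been chosen. By Proposition~\ref{prop:lower}\,c), for every $k$ there is a continuation with $\|\bPhi_e((k_0+k)T,k_0T)\|\ge2^k$. For large $k$, it satisfies
\[
\|\bPhi_e((k_0+k)T,0)\|\ge\frac{2^k}{\|\bPhi_e(0,k_0T)\|}\ge2^{(k_0+k)/2}.
\]
Repeating this step indefinitely defines one system in $\mathcal T(\chi)$ that satisfies~\eqref{eq:diverge}. \qed

\subsection{Nonlinear Observers and General Coordinates}

The leading term $d^2/4$ does not depend on the observer structure~\eqref{eq:obs}. Consider an observer
\begin{equation}\label{eq:nonlin}
\dot{\bm\zeta}=\mb k(t,\bm\zeta,\A,\Cm,\y),\qquad \hat\x=\mb o(t,\bm\zeta),\qquad \bm\zeta\in\R^N,
\end{equation}
with a fixed initial state and jumps at prescribed times. It is called smooth if it meets the regularity and existence assumptions of Definition~\ref{def:gen}, and if $\mb k$, $\mb o$ and the jump maps have continuous derivatives with respect to $\bm\zeta$ and $\y$. Here, $N$ counts all states.

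\begin{corollary}[nonlinear observers]
Let $\chi$ be the tuple constructed for Theorem~\ref{thm:main}\,ii). Suppose that a smooth observer~\eqref{eq:nonlin} satisfies $\|\x(t)-\hat\x(t)\|\le K_e\|\x(0)\|$ for all systems in $\mathcal T(\chi)$, all $t\ge0$ and all sufficiently small $\x(0)$, with a common constant $K_e$. Then $N\ge N_d$. Conversely, for every $\chi$, a smooth observer of order $N_d+d$ achieves such a bound, with exponential decay and for all $\x(0)$.
\end{corollary}

\begin{proof}
Let $\bxi$ be the response of~\eqref{eq:nonlin} to $\y=\mb 0$. The linearization with respect to $\x(0)$ at the origin is an observer~\eqref{eq:lin} with $\z(0)=\mb 0$. Its matrices $\mb F$, $\mb H$ and $\mb J$ are the derivatives $\partial_{\bm\zeta}\mb k$, $\partial_\y\mb k$ and $\partial_{\bm\zeta}\mb o$ along $\bxi$. The linearization inherits the bound $K_e$. For $N<N_d$, this contradicts Proposition~\ref{prop:lower}\,c) as soon as $2^k>K_e$.

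For the converse, start the observer from Theorem~\ref{thm:main}\,i) at $\hat\x(0)=\mb 0$. The last $n-d$ entries of $\hat\x$ remain zero and need not be stored.
\end{proof}

If the system is not given in triangular form, the states of the QR decomposition have to be counted as well. For $d$ small compared to $n$, almost all of them are necessary, even though the initial unstable subspace is known in the class $\mathcal D(\chi)$.

\begin{corollary}[general coordinates]\label{cor:general}
Let $N(n,d)$ be the least integer such that every class $\mathcal D(\chi)$ is stabilized by some gain generator of at most that order. Then
\[
nd-d(d-1)-1\ \le\ N(n,d)\ \le\ nd-\lfloor d^2/4\rfloor-1 .
\]
In particular, $N(n,1)=n-1$.
\end{corollary}

\begin{proof}
The continuous QR decomposition of $\bPhi(t,0)$ maps $\mathcal D(\chi)$ into a class $\mathcal T(\chi')$. The matrix $\Q_1$ formed by the first $d$ columns of its orthogonal factor obeys
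\[
\dot\Q_1=(\I-\Q_1\Q_1\tr)\A\Q_1+\Q_1\mb S_1 ,
\]
where $\mb S_1$ is the skew-symmetric matrix that makes $\B_{11}=\Q_1\tr\A\Q_1-\mb S_1$ upper triangular~\cite[eq.~(3.13)]{TSSHP}. This equation evolves on the manifold of orthonormal $d$-frames, which has dimension $nd-d(d+1)/2$. Generator~\eqref{eq:design} needs only $\B_{11}$ and $\Cm_1=\Cm\Q_1$, and the gain in the original coordinates is $\Q_1\Lm_1$. The upper bound follows from $d(d+1)/2=\lfloor d^2/4\rfloor+\lfloor(d+1)^2/4\rfloor$.

For the lower bound, take $r=d$, $m=n-d$ and $\kappa=1/2$ in Proposition~\ref{prop:lower}, and order the coordinates as $(\vv,\uu)$. Then $mr+r-1=nd-d(d-1)-1$. For every concatenation of cycles, the $\vv$-block is anti-stable and the $\uu$-block is uniformly exponentially stable, with common constants. Denote their transition matrices by $\bPhi_v$ and $\bPhi_u$, and the coupling by $\A_{uv}$. The solutions with $\uu(0)=\mb 0$ satisfy $\uu=\Y(t)\vv$, where
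\[
\Y(t)=\int_0^t\bPhi_u(t,s)\A_{uv}(s)\bPhi_v(s,t)\,\mathrm ds
\]
is uniformly bounded. The substitution $\uu\mapsto\uu-\Y(t)\vv$ decouples the blocks. There is thus a dichotomy with $\Pm=\diag(\mb 0,\I)$ and uniform constants. Inequality~\eqref{eq:uco} and the construction of a system satisfying~\eqref{eq:diverge} follow as in the proof of Theorem~\ref{thm:main}\,ii).
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

For detectable triangular systems with an exponential dichotomy and $d$ leading unstable modes, the worst-case minimal order of a gain generator in the sense of Definition~\ref{def:gen} is $\lfloor(d+1)^2/4\rfloor-1$. The reduced Riccati equation is therefore not minimal, but it is asymptotically within a factor of two of the minimum.

The optimal generator uses a clock, jumps, and the constants $a$, $\sigma$ and $\beta$. Its gain may be large, and no claim is made about its performance under noise. It is left open whether the same order suffices without jumps or without knowledge of these constants. In general coordinates, the bounds of Corollary~\ref{cor:general} coincide for $d=1$ and differ by $O(d^2)$ otherwise. The exact order in that case also remains open.

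\end{document}
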